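# The Number of Optimal Intervals in Discounted Markovian Decision Problems with a Fixed Number of States

Claude

*Autonomous unpublished manuscript*

**Summary.** We study how often the optimal policy of a Markov decision model can change as the discount factor runs through its range. The number $N$ of states is fixed and the number $A$ of state-action pairs grows. For every $N\ge3$ we construct models with $\Omega(A^{\lfloor N/2\rfloor+1})$ optimal intervals. This order is best possible if, in each state, the transition vectors lie in a plane. For unrestricted models we prove the upper bound $O(A^{\lfloor 3N/4\rfloor})$. The worst-case exponents for $N=2,3,4,5,6$ are exactly $1,2,3,3,4$.

## 1. Introduction

A Markov decision model has a *state space* $E=\{1,\dots,N\}$ and, for each $i\in E$, a finite *action set* $A(i)$. Action $a$ in state $i$ yields a real *reward* $r_{ia}$, after which the next state is drawn from the *transition vector* $p_{ia}=(p_{iaj})_{j\in E}$. We put $A=\sum_i\#A(i)$.

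By a *policy* we mean a deterministic and stationary one, i.e. a choice $f(i)\in A(i)$ for every $i$. An *interest rate* $\rho>0$ corresponds to the discount factor $\alpha=1/(1+\rho)$. Let $v^\rho(f)$ be the vector of expected discounted rewards of $f$, and let $v^\rho$ be the componentwise maximum of these vectors. The policy $f$ is *$\rho$-optimal* if $v^\rho(f)=v^\rho$.

Let $M$ be the least number of intervals into which $(0,\infty)$ can be divided so that on each of them one policy is optimal throughout. We call $M$ the *number of optimal intervals*. It is finite (Blackwell [6], Smallwood [13]). Hordijk, Dekker and Kallenberg [8] compute the intervals by a simplex method over the field of rational functions. Counting one pivot per interval, they estimate the work at
$$O\big(AN^2\{N^2+M(\log(\bar\rho/\epsilon)+N)\}\big), \tag{1.1}$$
where $\epsilon$ is a tolerance and $\bar\rho$ bounds the rates at which a change occurs. They leave $M$ as a parameter. Since any method has to write down $M$ intervals, the size of $M$ limits every improvement of their procedure.

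Each change of policy occurs at a zero of one of the reduced costs of some policy. For fixed $N$ this gives $M=O(A^{N+1})$. Later work treats value iteration in relation to the discount factor (Feinberg and He [7]) and the location of the last change (Allamigeon et al. [4]). We know of no determination of the growth of $M$ with $A$.

The *control dimension* of a model is the largest dimension of the affine hulls of the sets $\{p_{ia}:a\in A(i)\}$, $i\in E$. It is at most two if the transition probabilities in each state depend affinely on two decision variables, such as an arrival rate and a service rate. It places no condition on the rewards. Constants in $O$ and $\Omega$ depend on $N$ only.

**Theorem 1.1.** *Let $N\ge2$.*

*(i) Every model satisfies $M=O(A^{\lfloor 3N/4\rfloor})$.*

*(ii) Every model of control dimension at most two satisfies $M=O(A^{\lfloor N/2\rfloor+1})$.*

*(iii) For $N\ge3$ and $k\ge2$ there is a model of control dimension one, with at most $k$ actions per state, for which*
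$$M\ge k^2(2k-1)^{\lfloor N/2\rfloor-1}.$$

Taking $k=\lfloor A/N\rfloor$ shows that (ii) is sharp for all $N\ge3$. For unrestricted models we obtain the following exponents of $A$. The lower bound for $N=2$ is Remark i) of Sect. 4.

| $N$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|
| lower bound | 1 | 2 | 3 | 3 | 4 | 4 | 5 | 5 |
| upper bound | 1 | 2 | 3 | 3 | 4 | 5 | 6 | 6 |

In particular, a fifth state does not raise the exponent. For unrestricted models with $N\ge7$ a gap remains.

Section 2 contains two preparatory lemmas. The upper bounds are proved in Sect. 3 and the lower bound in Sect. 4.

## 2. Optimal Intervals and Greedy Sets

Put $u(\rho)=\alpha v^\rho$ and $T_i(u)=\max_{a\in A(i)}\{r_{ia}+p_{ia}\cdot u\}$. We use two known results.

**Theorem 2.1** (e.g. Puterman [11], Ch. 6). *The vector $u(\rho)$ is the unique solution of*
$$(1+\rho)u_i=T_i(u),\qquad i\in E. \tag{2.1}$$
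*A policy $f$ is $\rho$-optimal if and only if $f(i)$ attains the maximum in $T_i(u(\rho))$ for every $i$.*

**Upper Bound Theorem** (McMullen [10]). *For fixed $d$, a polyhedron in $\mathbb R^d$ given by $n$ inequalities has at most a constant times $n^{\lfloor d/2\rfloor}$ vertices.*

The unbounded case follows from the bounded one by truncation. We also use that $v^\rho(f)$ is rational in $\rho$, and jointly continuous in $\rho>0$ and the data of the model.

**Lemma 2.2.** *There are rates $0<\rho_1<\dots<\rho_M$ such that no policy is optimal at two consecutive ones. This property survives every sufficiently small change of the rewards.*

*Proof.* Take a division into $M$ intervals with optimal policies $f_1,\dots,f_M$. No interval is a single point, since by continuity it could be joined to a neighbour. By minimality, the rational functions $v^\rho(f_l)$ and $v^\rho(f_{l+1})$ are different.

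Choose $\rho_l$ in the $l$-th interval, avoiding the finitely many rates at which two different functions $v^\rho(f)$ take the same value. A policy optimal at $\rho_l$ then has the same value function as $f_l$, which gives the first assertion. The second holds because a policy that is not optimal at $\rho_l$ remains so after a small change of the rewards. □

Let $I\subseteq E$, and let $\sigma$ be a set of pairs $(i,a)$ whose states are exactly those of $I$. We call $\sigma$ a *greedy set on $I$* if there is a $u\in\mathbb R^N$ with $r_{ia}+p_{ia}\cdot u=T_i(u)$ for all $(i,a)\in\sigma$. This notion does not involve $\rho$. Let $\Phi(I)$ be the number of greedy sets on $I$, with $\Phi(\emptyset)=1$. Put
$$D_I=\operatorname{span}\{p_{ia}-p_{ib}: i\in I,\ a,b\in A(i)\}.$$
Each of these differences has coordinate sum zero, so $\dim D_I\le N-1$.

**Lemma 2.3.** *Fix the transition vectors. For almost all rewards and every $I\subseteq E$,*
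$$\Phi(I)=O\big(A^{\lfloor(\dim D_I+\#I)/2\rfloor}\big).$$

*Proof.* Put $d=\dim D_I+\#I$. The maximizing actions in the states of $I$ depend only on the orthogonal projection of $u$ on $D_I$. Consider the polyhedron
$$\Pi=\{(u,y)\in D_I\times\mathbb R^I:\ y_i\ge r_{ia}+p_{ia}\cdot u,\ i\in I,\ a\in A(i)\}.$$
The direction $(u,y)$ of a line in $\Pi$ would satisfy $y_i=p_{ia}\cdot u$ for all $i\in I$ and $a\in A(i)$. This forces $u\perp D_I$, hence $u=0$ and $y=0$. Thus $\Pi$ contains no line, and each of its nonempty faces contains a vertex.

The inequalities of a greedy set are tight on a nonempty face, and therefore at a vertex. For almost all rewards at most $d$ inequalities are tight at any point, because $d+1$ linear equations in $d$ unknowns are inconsistent for almost all right-hand sides. So $\Phi(I)$ is at most $2^d$ times the number of vertices, and the Upper Bound Theorem applies. □

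## 3. Upper Bounds for the Number of Optimal Intervals

Lemma 2.3 with $I=E$ leads to the exponent $N-1$. In this section we show that only about half of the states need be considered at a time. We first bring the constraints into general position (Sect. 3.1). States are then eliminated one by one (Sect. 3.2), and the bounds follow in Sect. 3.3. Related counting methods are discussed in Sect. 3.4.

Assume $M\ge2$. Fix $\rho_1,\dots,\rho_M$ as in Lemma 2.2 and put $J=[\rho_1,\rho_M]$. Change the rewards slightly, so that these rates keep their property and the conclusion of Lemma 2.3 holds. From now on $u(\rho)$, greedy sets and $\Phi$ refer to this model, while $M$ keeps its original value.

### 3.1. The Constraints in General Position

Choose $R$ with $\|u(\rho)\|_\infty<R$ on $J$. On points $(\rho,u)$ we impose the *constraints of state $i$*,
$$(1+\rho)u_i-p_{ia}\cdot u-r_{ia}\ge0,\qquad a\in A(i),$$
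and the $2N$ *frame constraints* $R\pm u_j\ge0$. Every constraint has the form
$$(c+\rho g)\cdot u-r\ge0, \tag{3.1.1}$$
where $g$ is the $i$-th unit vector for a constraint of state $i$, and $g=0$ for the frame. We call $c+\rho g$ the *normal* of the constraint. We shall perturb all $c$ and $r$, but not $g$.

The *$I$-system* consists of the frame constraints and the constraints of the states in $I$. A point $(\rho,u)$ with $\rho\in J$ is *$I$-feasible* if it satisfies this system. It is an *$I$-event* if, in addition, $N+1$ constraints of the system are tight, among them at least one of each state of $I$. Let $e(I)$ be the number of $I$-events.

**Lemma 3.1.1.** *The vectors $c$ and the numbers $r$ can be perturbed so that the following holds.*

*(i) No $N+2$ constraints are tight at one point.*

*(ii) Any $N$ or fewer constraints that are tight at a point have linearly independent normals there.*

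*(iii) Any $N+1$ constraints are simultaneously tight at no more than $N$ points.*

*(iv) The frame constraints imply $\|u\|_\infty\le2R$.*

*(v) At an $I$-event, the tight constraints of the states of $I$ form a greedy set on $I$.*

*(vi) $M-1\le2e(E)$.*

*Proof.* We show that (i)–(iii) can be achieved by arbitrarily small perturbations, and that (iv)–(vi) hold for every sufficiently small one.

Choose the vectors $c$ so that any $N$ of them are independent. Then (i)–(iii) hold for almost all choices of the numbers $r$, for the following reasons.

(i) The right-hand sides for which $N+2$ given constraints are tight somewhere form the image of a polynomial map $\mathbb R^{N+1}\to\mathbb R^{N+2}$. This is a null set.

(ii) The normals of at most $N$ given constraints are independent at $\rho=0$, hence for all but finitely many $\rho$. At each exceptional $\rho$, the right-hand sides for which the equations are solvable form a proper subspace.

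(iii) The determinant with the $N+1$ rows $(c+\rho g,\,r)$ is a polynomial in $\rho$ of degree at most $N$. For almost all $r$ it is nonzero at $\rho=0$. It vanishes whenever the equations are solvable, and by (ii) each root gives at most one $u$.

Now let the perturbation be sufficiently small.

(iv) Apply the two frame constraints that belong to a coordinate of $u$ of largest absolute value.

(v) Let $\sigma$ be a set of pairs that is not greedy. The continuous function
$$\max_{(i,a)\in\sigma}\ \max_{b\in A(i)}\ \{r_{ib}+p_{ib}\cdot u-r_{ia}-p_{ia}\cdot u\}$$
has a positive minimum on the cube $\|u\|_\infty\le2R$. The expression in braces is the slack of $(i,a)$ minus the slack of $(i,b)$. This difference is independent of $\rho$, also after the perturbation, and the minimum stays positive. Hence the constraints of $\sigma$ cannot all be tight while the frame and the other constraints of their states hold. There are only finitely many sets $\sigma$.

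(vi) Write the perturbed constraints of state $i$ as $(1+\rho)u_i\ge r'_{ia}+p'_{ia}\cdot u$, where $\|p'_{ia}\|_1\le1+\rho_1/2$. The map
$$u\mapsto\Big(\tfrac1{1+\rho}\max_a\{r'_{ia}+p'_{ia}\cdot u\}\Big)_{i\in E}$$
is a contraction in the maximum norm, uniformly for $\rho\in J$. Its fixed point $u'(\rho)$ is continuous in $\rho$, and tends to $u(\rho)$ uniformly on $J$ as the perturbation tends to zero. So $(\rho,u'(\rho))$ is $E$-feasible, and every state has a tight constraint there.

Call a policy *tight at $\rho$* if its $N$ constraints are tight at $(\rho,u'(\rho))$. A constraint that was slack at $(\rho_l,u(\rho_l))$ is slack at $(\rho_l,u'(\rho_l))$. Therefore no policy is tight at both $\rho_l$ and $\rho_{l+1}$.

The finitely many closed sets $\{\rho: f\text{ is tight at }\rho\}$ cover $[\rho_l,\rho_{l+1}]$, and none of them contains this interval. By connectedness, two of them meet in it. At such a rate $N+1$ constraints are tight, so we have an $E$-event. A rate lies in at most two of the intervals $[\rho_l,\rho_{l+1}]$, which proves (vi). □

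### 3.2. The Elimination of States

We work with the perturbed constraints, and (i)–(vi) refer to Lemma 3.1.1. Put
$$\Phi^*=\max\{\Phi(I):\ \#I\le\lfloor N/2\rfloor+1\}.$$

**Lemma 3.2.1.** *For every $I\subseteq E$,*
$$e(I)=O\Big(\Phi^*+A^{\lfloor N/2\rfloor}+\sum_{j\in I}e(I\setminus\{j\})\Big).$$

*Proof.* At an $I$-event, call a state of $I$ *single* if exactly one of its constraints is tight.

*A. Events with at most one single state.* If such an event exists, then $2\#I-1\le N+1$, so $\#I\le\lfloor N/2\rfloor+1$. By (v), the tight constraints of the $I$-system consist of a greedy set on $I$ and a subset of the frame. By (iii) there are at most $N4^N\Phi^*$ such events.

*B. Events at which two given states $i\ne j$ are single.* The tight constraints of the $I$-system now form a set $\tau\cup\{(i,a),(j,b)\}$. Here $\tau$ consists of $N-1$ constraints of the $(I\setminus\{i,j\})$-system, and contains at least one of each state of $I\setminus\{i,j\}$. Fix such a set $\tau$. For $a\in A(i)$ and $b\in A(j)$ define
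$$S_a=\{\rho:\ \tau\cup\{(i,a)\}\text{ is tight at some }(I\setminus\{j\})\text{-feasible point }(\rho,u)\},$$
$$S'_b=\{\rho:\ \tau\cup\{(j,b)\}\text{ is tight at some }(I\setminus\{i\})\text{-feasible point }(\rho,u)\}.$$
By (ii), the vector $u$ in each definition is unique. The sets are semialgebraic, and compact by (iv). So each has finitely many components, which are closed intervals or points. Let $n(\tau)$ be the total number of components of all the sets $S_a$ and $S'_b$.

*a) A rate $\rho$ lies in at most four of the sets $S_a$, and in at most four of the sets $S'_b$.*

Suppose that $\rho$ lies in some $S_a$. By (ii), the equations of $\tau$ at this rate define a line in $\mathbb R^N$. The constraints of state $i$ cut an interval out of this line. If $\rho\in S_a$, the constraint $(i,a)$ is tight at a point of that interval. By (ii) its slack is not constant on the line, so the point is an end point. There are at most two end points, and by (i) at most two constraints outside $\tau$ are tight at each. The same argument applies to state $j$.

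*b) At most $4Nn(\tau)$ of the events belong to $\tau$.*

If $\tau\cup\{(i,a),(j,b)\}$ is tight at an $I$-event, then a component of $S_a$ meets a component of $S'_b$. One of these components contains the left end point of the other. By a), each of the $n(\tau)$ left end points accounts for at most four pairs $(a,b)$. By (iii), each pair gives at most $N$ events.

*c) Summed over all $\tau$,*
$$\sum_\tau n(\tau)=O\big(e(I\setminus\{i\})+e(I\setminus\{j\})+A^{\lfloor N/2\rfloor}\big).$$

Let $\rho$ be the left end point of a component of $S_a$, and let $u$ be the corresponding vector.

If $\rho=\rho_1$, then by (ii) $u$ is a vertex of the polytope defined by the $(I\setminus\{j\})$-system at $\rho_1$. This polytope has at most $A+2N$ inequalities, and hence $O(A^{\lfloor N/2\rfloor})$ vertices.

Let $\rho>\rho_1$. By (ii), the solution of the $N$ equations $\tau\cup\{(i,a)\}$ extends continuously to slightly smaller rates. If no other constraint of the $(I\setminus\{j\})$-system were tight at $(\rho,u)$, the extension would remain feasible, contrary to the choice of $\rho$. So $N+1$ constraints of this system are tight, and they include one of each state of $I\setminus\{j\}$. Thus $(\rho,u)$ is an $(I\setminus\{j\})$-event.

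In both cases at most $N+1$ constraints are tight at $(\rho,u)$. The point therefore arises from at most $N(N+1)$ pairs $(\tau,a)$, and from one component for each pair. The sets $S'_b$ are treated in the same way. This proves c).

The lemma follows by combining b) and c), summing over the pairs $i,j$, and adding the events of part A. □

### 3.3. Proof of Theorem 1.1 (i) and (ii)

Induction on $\#I$ in Lemma 3.2.1, followed by Lemma 3.1.1(vi), gives
$$M=O(\Phi^*+A^{\lfloor N/2\rfloor}). \tag{3.3.1}$$
Let $\#I\le\lfloor N/2\rfloor+1$. Since $\dim D_I\le N-1$, we have $\dim D_I+\#I\le\lfloor3N/2\rfloor$. Lemma 2.3 yields $\Phi^*=O(A^{\lfloor3N/4\rfloor})$, which proves (i).

If the control dimension is at most two, Lemma 2.3 gives $\Phi(\{i\})=O(A)$ for every $i$. A greedy set on $I$ is a union of greedy sets on its individual states. Hence
$$\Phi(I)\le\prod_{i\in I}\Phi(\{i\})=O(A^{\lfloor N/2\rfloor+1}),$$
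which proves (ii). □

### 3.4. Comparison with Other Counting Methods

The events of Sect. 3.1 are combinatorial changes of a polyhedron whose facets move with $\rho$. The standard treatment of such changes fixes $N-1$ constraints and studies an envelope on the resulting moving line. It gives bounds of order roughly $A^N$; see Albers et al. [3] for Voronoi diagrams, and Sharir and Agarwal [12] for envelopes and charging arguments in general. Step b) is the familiar merging of two envelopes. The saving here has two sources: the merging is repeated until at most one single state is left, and ties within a state do not depend on $\rho$.

Lemma 2.3 is the dual form of the usual bound for Minkowski sums by means of the Cayley embedding (cf. Adiprasito and Sanyal [1]). For such sums, without a parameter, Weibel [15] obtained a different reduction to fewer summands.

## 4. Models with Many Optimal Intervals

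Theorem 1.1(iii) is contained in the following result.

**Theorem 4.1.** *Let $N\ge3$, $k\ge2$ and $0<\rho_-<\rho_+$. There is a model with $N$ states, at most $k$ actions per state, control dimension one and all $p_{iaj}\ge1/(2N)$, in which at least $k^2(2k-1)^{\lfloor N/2\rfloor-1}$ policies are each the only optimal policy on some open subinterval of $[\rho_-,\rho_+]$.*

One state turns the monotone change of $\rho$ into $k$ oscillations. Each subsequent pair of states multiplies the number of oscillations by $2k-1$. A final state runs through all its actions during every oscillation.

The multiplication step adapts the deformed products of Klee and Minty [9] and Amenta and Ziegler [5]. We write it as a composition of sawtooth functions, as in Telgarsky [14]. The first step uses the discount factor itself, which is why it needs one state instead of two. It is related to the quadratic lower bounds for moving planar point sets of Agarwal et al. [2].

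### 4.1. Description of the Model

Put $m=\lfloor N/2\rfloor$, $K=2k-1$ and $Y=1+\rho_+$. Let
$$\Delta=\frac{\rho_+-\rho_-}{2k},\qquad L=\frac{4(K+2)Y^2}{\Delta^2},\qquad t_a=\rho_-+(2a-1)\Delta\quad(1\le a\le k).$$
Each of the following functions is the maximum of $k$ affine functions:
$$H(x)=\max_{1\le a\le k}\{2(1+t_a)-(1+t_a)^2x\},$$
$$F(x)=x+2\sum_{l=1}^{k-1}(x-2l)^+,\qquad G(x)=2\sum_{l=1}^{k-1}(x-2l+1)^+.$$
For $\alpha=1/(1+\rho)$ we have
$$1-\alpha H(\alpha)=\min_a\big(1-(1+t_a)\alpha\big)^2=\alpha^2\min_a(\rho-t_a)^2. \tag{4.1.1}$$
So the maximum in $H(\alpha)$ is attained by the $t_a$ nearest to $\rho$.

On $[0,K]$, the function $F-G$ equals $0$ at the even integers and $1$ at the odd integers. Number the affine pieces of $F$ and $G$ from $0$, from left to right. On $(l,l+1)$, where $0\le l<K$, the unique maximizing pieces are number $\lfloor l/2\rfloor$ of $F$ and number $\lceil l/2\rceil$ of $G$. Together they determine $l$.

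Let $w_0=1/(2NY^2)$ and $w_j=\eta^jw_0$, where $\eta>0$ will be small. Define affine functions of $u$ by
$$x_0=u_N-u_2,\qquad x_1=L\Big(1-\frac{u_1-u_2}{w_0}\Big)-1,$$
$$x_{j+1}=KY\,\frac{u_{2j}-u_{2j+1}}{w_j},\qquad 1\le j\le m-1.$$
With $\bar u=\frac1N\sum_ju_j$, the model is given by
$$\begin{aligned}
T_1(u)&=\bar u+w_0H(x_0),\\
T_{2j}(u)&=\bar u+w_jF(x_j), && 1\le j\le m-1,\\
T_{2j+1}(u)&=\bar u+w_jG(x_j), && 1\le j\le m-1,\\
T_{N-1}(u)&=\bar u && \text{if $N$ is odd},\\
T_N(u)&=\bar u+1+w_mF(x_m).
\end{aligned} \tag{4.1.2}$$
Each affine piece of $H$, $F$ or $G$ turns the right-hand side into an affine function of $u$, and this function defines an action. Its constant term is the reward and its gradient is the transition vector.

Every $x_j$ depends only on a difference of two coordinates of $u$. Hence each gradient arises from $(1/N,\dots,1/N)$ by moving mass between two coordinates, and these are the same for all actions of a state. In state 1 the mass moved is at most $w_0Y^2=1/(2N)$. In the other states it is at most $\eta K\max\{L,KY\}$, since the slopes of $F$ and $G$ lie in $[0,K]$. For small $\eta$ we thus have a model of control dimension one with all $p_{iaj}\ge1/(2N)$.

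### 4.2. Proof of Theorem 4.1

Write $x_j(\rho)$ for the value of $x_j$ at $u(\rho)$. These functions are continuous.

As $\eta\downarrow0$, the rewards and transition vectors converge to those of the model with the same $T_1$, with $T_N=\bar u+1$, and with $T_i=\bar u$ for all other $i$. In this limit model, (2.1) and (4.1.1) give
$$x_0(\rho)=\alpha,\qquad x_1(\rho)=L\alpha^2\min_a(\rho-t_a)^2-1.$$
Hence $a$ is the only maximizing action of state 1 throughout $B_a=[t_a,t_a+\Delta/2]\subset[\rho_-,\rho_+]$. Moreover $x_1(t_a)=-1$ and $x_1(t_a+\Delta/2)\ge K+1$.

The vector $u(\rho)$ converges uniformly on $[\rho_-,\rho_+]$, and the affine functions $x_0$ and $x_1$ do not depend on $\eta$. We may therefore fix $\eta>0$ so small that, for every $a$:

a) $a$ is the only maximizing action of state 1 throughout $B_a$;

b) $x_1(B_a)\supseteq[0,K]$.

For this $\eta$, subtracting the equations (2.1) of states $2j$ and $2j+1$ gives the exact relation
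$$x_{j+1}(\rho)=KY\alpha\,(F-G)(x_j(\rho)),\qquad 1\le j\le m-1. \tag{4.2.1}$$
Note that $Y\alpha\ge1$ on $[\rho_-,\rho_+]$.

Suppose that $B\subseteq[\rho_-,\rho_+]$ is a closed interval with $x_j(B)\supseteq[0,K]$, and let $l\in\{0,\dots,K-1\}$. Choose two points of $B$ at which $x_j$ takes the values $l$ and $l+1$, as close together as possible. Let $B'$ be the closed interval between them. By the intermediate value theorem, $l<x_j<l+1$ in the interior of $B'$. If $j<m$, then by (4.2.1) $x_{j+1}$ is $0$ at one end of $B'$ and at least $K$ at the other. Hence $x_{j+1}(B')\supseteq[0,K]$.

Now choose
$$a\in\{1,\dots,k\},\qquad l_1,\dots,l_{m-1}\in\{0,\dots,K-1\},\qquad l_m\in\{0,2,\dots,2k-2\}.$$
Starting from $B_a$, apply the preceding step for $j=1,\dots,m$. This produces a nonempty open subinterval of $B_a$ on which $l_j<x_j<l_j+1$ for $1\le j\le m$. There every state has a unique maximizing action, which is constant on the subinterval. By Theorem 2.1 the optimal policy is unique.

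This policy determines all the choices. State 1 determines $a$, states $2j$ and $2j+1$ determine $l_j$ for $j<m$, and state $N$ determines $l_m$. So the $k^2K^{m-1}$ choices give different policies. □

### 4.3. An Example

The following small model shows the mechanism for $N=3$.

| State $i$ | Action $a$ | $p_{ia1}$ | $p_{ia2}$ | $p_{ia3}$ | $r_{ia}$ |
|---|---|---|---|---|---|
| 1 | 1 | 1/3 | 5/12 | 1/4 | 25 |
| | 2 | 1/3 | 2/3 | 0 | 50 |
| 2 | 1 | 1/3 | 1/3 | 1/3 | 0 |
| 3 | 1 | 1/3 | 1/3 | 1/3 | 300 |
| | 2 | 1/2 | 1/6 | 1/3 | 299 |

With $x=u_3-u_2$ and $y=u_1-u_2$, equation (2.1) gives
$$x=\alpha\max\{300,\ 299+y/6\},\qquad y=\alpha\max\{25-x/12,\ 50-x/3\}.$$
Put $\psi(\alpha)=\max\{25\alpha(1-\alpha),\ 50\alpha(1-2\alpha)\}$. Then $y\le\psi(\alpha)\le25/4$, and $y=\psi(\alpha)$ whenever $y\le6$. So action 2 is strictly better in state 3 exactly when $\psi(\alpha)>6$, that is, on $(1/5,3/10)$ and $(2/5,3/5)$.

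On these two intervals $300\alpha\le x\le301\alpha$, and elsewhere $x=300\alpha$. Action 1 is strictly better in state 1 exactly when $x>100$, that is, when $\alpha>1/3$. The four policies therefore occupy six intervals:

| $\alpha$ | $(0,\frac15)$ | $(\frac15,\frac3{10})$ | $(\frac3{10},\frac13)$ | $(\frac13,\frac25)$ | $(\frac25,\frac35)$ | $(\frac35,1)$ |
|---|---|---|---|---|---|---|
| $(f(1),f(3))$ | (2,1) | (2,2) | (2,1) | (1,1) | (1,2) | (1,1) |

**Remarks.** i) For $N=2$, let state 2 be absorbing with reward 0. Give state 1 the actions $a=0,\dots,k-1$, with probability $\theta_a=a/(2k)$ of staying and reward $1-\theta_a^2$. The maximizing action is the one for which $a/k$ is nearest to $u_1$. The function $u_1(\rho)$ is continuous, is at least $\alpha$, and tends to 0 with $\alpha$. It thus takes every value in $(0,1)$, and $M\ge k$.

ii) By Theorem 4.1, no procedure can list optimal policies for all discount factors in $C(N)A^c$ steps, whatever the function $C$ and the absolute constant $c$. This remains true if repeated policies are listed only once, and if the discount factor is confined to a short prescribed interval, as in Smallwood's method [13]. In the other direction, Theorem 1.1(i) and (ii) can be substituted for $M$ in (1.1).

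iii) At a fixed interest rate, the polyhedron defined by the constraints of all states has $O(A^{\lfloor N/2\rfloor})$ vertices. If the rate is fixed and the rewards vary linearly with a parameter, the breakpoints of the value vector are vertices of a polyhedron in $\mathbb R^{N+1}$. There are then $O(A^{\lfloor(N+1)/2\rfloor})$ of them. For even $N\ge4$, varying the discount factor can therefore produce more changes, by a factor of order $A$, than any linear variation of the rewards.

iv) We have not determined the exponent for unrestricted models with $N\ge7$. The first open case is $N=7$, where it lies between 4 and 5. By Theorem 1.1(ii), a better lower bound would need control dimension at least three.
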